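# Order-by-Order Thresholds for the Fisher Information Lost by Projecting Non-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Group interactions are often analyzed through a projection, which records only the $h$-node subsets of the hyperedges. We determine how much statistical information survives. We consider independent hyperedges of finitely many fixed orders on $n$ nodes, with intensities comparable within each order. We study perturbations of the leading orders, those whose expected counts are comparable to the largest count $\mu$. Each order $m>h$ has a threshold $\tau_m=n^{h-(m-h)/\{\binom mh-1\}}$. Suppose that $\mu=o(n^h)$ and that each ratio $\mu/\tau_m$ tends to zero or infinity. Then the Fisher information of the projected data is asymptotically that of an explicit orthogonal projection, uniformly over all such perturbations. Orders with $\mu\ll\tau_m$ keep all their information. The other orders keep only the component that is a sum over $h$-node subsets of one common function. A weighted count of cliques attains this information. In the shared latent space model of Nie et al. (2026), with bounded positions, projection is asymptotically lossless for the positions below the threshold of the second smallest leading order. Above that threshold it loses a constant fraction of their information.

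## 1 Introduction

Coauthorship, meetings and chemical reactions involve groups of varying size. A non-uniform hypergraph represents each group by a hyperedge, whose order is the number of its members. The usual argument for this representation is that a graph of pairs forgets who acted together (Battiston et al. 2020). Many data sets are nevertheless released only as graphs, and many others are reduced to pairs or triples to save computation.

Nie et al. (2026) call this reduction Projecting and identify its loss of information as one side of a dilemma between accuracy and computation. Their method, CINE, avoids projection by sampling negative examples, and they bound the fraction of Fisher information that the sampling retains. Projecting itself is assessed numerically, by fitting the original model to the projected data. That comparison cannot separate information destroyed by the projection from information left unused by the fit. We ask what the best possible analysis of the projected data can achieve.

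The closest earlier work concerns reconstruction. Bresler et al. (2024) study exact recovery of a homogeneous $m$-uniform random hypergraph from its graph projection. Bresler et al. (2025) show that partial recovery has an all-or-nothing transition when the exponent of the number of hyperedges crosses $2m/(m+1)$. Gong et al. (2025) consider noisy projections, and Morgan and Guo (2026) give sufficient conditions for recovery when several orders are present. Gaudio and Joshi (2023) study exact community recovery from pair counts. Brennan et al. (2020) study when unions of random cliques become indistinguishable from graphs with independent edges.

Reconstruction thresholds do not settle the statistical question in either direction. Recovering all but $o(\mu)$ of $\mu$ hyperedges need not preserve a score that fluctuates on the scale $\sqrt\mu$. Conversely, a statistic can be known exactly even when no hyperedge can be located. For instance, pair counts always determine the number of hyperedges in a uniform hypergraph. Reconstruction bounds control the trace of the information operator, whereas inference requires control in every direction.

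This paper makes four contributions, all for fixed orders and intensities that are comparable within each order. (i) We find the limit of the information operator on the leading orders in operator norm, outside constant-factor windows around explicit thresholds. (ii) We establish local asymptotic normality of the projected data, with a clique count as the efficient statistic. (iii) For the model of Nie et al. (2026), we locate the density at which Projecting starts to lose information about the latent positions, and we bound the loss. (iv) We extend the transition of Bresler et al. (2025), in squared-error form, to every projection order and to inhomogeneous non-uniform hypergraphs.

The main difficulty is the converse, since the projection is noiseless and an analyst could examine every clique decomposition of it. Our proof combines an entropy identity, a rigidity inequality and Poisson thinning. The identity is of de Bruijn type (Kontoyiannis et al. 2005), and we use it in the spirit of entropy bounds for designs (Linial and Luria 2013). The rigidity inequality uses signed designs (Graver and Jurkat 1973; Wilson 1973). The thinning step is inspired by Fisher information proofs of the central limit theorem (Johnson and Barron 2004).

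## 2 Methodology

### 2.1 Non-uniform Hypergraphs and Their Projections

Fix a projection order $h\ge2$ and a finite set $\mathcal M$ of orders, all at least $h$. Lower orders are left unchanged by projection and simply add their own information. Let $\Omega_m$ be the set of $m$-node subsets of $[n]$, and let $\Omega=\bigcup_{m\in\mathcal M}\Omega_m$ be the set of candidate hyperedges. For $e\in\Omega$, let
$$X_e\sim\operatorname{Poisson}(\lambda_e)\ \text{ independently},\qquad A_e=\mathbf 1\{X_e\ge1\}.$$
Every model with independent indicators and occurrence probabilities $p_e<1$ has this form, with $\lambda_e=-\log(1-p_e)$.

The letter $u$ always denotes a member of $\Omega_h$. The weighted and unweighted projections are
$$W_u=\sum_{e\supseteq u}X_e,\qquad Y_u=\mathbf 1\{W_u\ge1\}=\max_{e\supseteq u}A_e .$$
Thus $Y$ depends only on the Bernoulli indicators, while $W$ counts repeated hyperedges with multiplicity. The Projecting procedure in the simulations of Nie et al. (2026) uses $Y$ with $h=3$.

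Let $\mathcal L\subseteq\mathcal M$ be the nonempty set of leading orders, made precise in Assumption 1. A *direction* is a real function $f$ on the candidates of leading order. It represents the derivative of $\log\lambda_e$ along a parametric path. Define
$$\langle f,g\rangle=\sum_e\lambda_ef(e)g(e),\qquad S_f=\sum_ef(e)(X_e-\lambda_e).$$
The score of $X$ is $S_f$, and its information is $\|f\|^2$. The information in $A$ is $\sum_e\lambda_e^2f(e)^2/\{\exp(\lambda_e)-1\}$, which equals $\{1+o(1)\}\|f\|^2$ when $\max_e\lambda_e\to0$. The information in $V\in\{W,Y\}$ is
$$I_V(f)=\mathbb E\{\mathbb E(S_f\mid V)^2\}.$$

### 2.2 The Retained Subspace and the Clique Statistic

Set $\tau_h=0$, and for $m>h$ set
$$\gamma_m=\frac{m-h}{\binom mh-1},\qquad \tau_m=n^{h-\gamma_m}.\tag{1}$$
These thresholds increase with $m$ and stay below $n^h$. For $h=2$ they are $n^{3/2},n^{8/5},n^{5/3},\ldots$

A *split* divides $\mathcal L$ into *blended* orders $\mathcal L_-$ and *resolved* orders $\mathcal L_+$. Every resolved order must exceed $h$ and every blended order. Either part may be empty. Put $\tau_-=\max_{m\in\mathcal L_-}\tau_m$ and $\tau_+=\min_{m\in\mathcal L_+}\tau_m$, with the values $0$ and $\infty$ for empty sets.

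For a function $a$ on $\Omega_l$, write $a^\uparrow(e)=\sum_{w\subseteq e,\,|w|=l}a(w)$. The *retained subspace* is
$$\mathcal R=\{f:\ \text{for some } a:\Omega_h\to\mathbb R,\ \ f(e)=a^\uparrow(e)\text{ whenever }|e|\in\mathcal L_-\}.$$
Its members are unrestricted on the resolved orders, and one function $a$ must serve all blended orders. Let $\Pi$ be the orthogonal projection onto $\mathcal R$.

For $f\in\mathcal R$, let $a_h$ be this function $a$, with $a_h=0$ if $\mathcal L_-$ is empty. For $m\in\mathcal L_+$ in increasing order, define $a_m$ on $\Omega_m$ as $f$ minus the sum of all previously defined $a_l^\uparrow$. Let $Y_w=\prod_{u\subseteq w}Y_u$ indicate that $w$ is a clique of the projection. The *clique statistic* is
$$T_f^Y=\sum_{m\in\{h\}\cup\mathcal L_+}\ \sum_{w\in\Omega_m}a_m(w)(Y_w-\mathbb EY_w).\tag{2}$$
The statistic $T^W_f$ is the same, with $W_u$ in place of $Y_u$ in the term $m=h$.

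### 2.3 Computation

Finding $\Pi f$ is a weighted least squares problem with $\binom nh$ unknowns. Each mean $\mathbb EY_w$ follows from inclusion–exclusion over the $h$-node subsets of $w$. For fixed orders, $T^V_{\Pi f}$ is therefore computable in time polynomial in $n$. It requires no search over clique decompositions.

## 3 Theory

Throughout, $h$ and $\mathcal M$ are fixed, and $a\ll b$ means $a/b\to0$. All proofs are in the Supplementary Material.

### 3.1 Retained Information

**Assumption 1.** There are a constant $K\ge1$ and numbers $\mu=\mu_n>0$ and $\nu=\nu_n\in[0,1]$ such that, for $e\in\Omega_m$,
$$\frac{\mu}{K}\le\binom nm\lambda_e\le K\mu\quad(m\in\mathcal L),\qquad \binom nm\lambda_e\le\nu\mu\quad(m\in\mathcal M\setminus\mathcal L).$$

Assumption 1 imposes no smoothness, rank or block structure. Suppose the intensities are comparable within each order and $\mu$ is the largest expected count. Then, after passing to a subsequence, the assumption holds with $\nu\to0$.

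**Theorem 1 (Information retained by projection).** *Under Assumption 1, there are constants $C$ and $n_0$, depending only on $h$, $\mathcal M$ and $K$, such that the following hold for $n\ge n_0$ and every split.*

*(a) If $f\in\mathcal R$ and $\mu\le\tau_+$, then*
$$\mathbb E(S_f-T_f^W)^2\le C\Big(\frac\mu{\tau_+}+\nu\Big)\|f\|^2,\qquad \mathbb E(S_f-T_f^Y)^2\le C\Big(\frac\mu{\tau_+}+\nu+\frac\mu{n^h}\Big)\|f\|^2 .$$

*(b) If $f\perp\mathcal R$, then $I_Y(f)\le I_W(f)\le C(\tau_-/\mu)\|f\|^2$.*

*(c) Every direction satisfies $I_Y(f)\le C(n^h/\mu)\|f\|^2$.*

*Consequently, if $\tau_-\ll\mu\ll\tau_+$ and $\nu\to0$, then*
$$\sup_{\|f\|=1}\mathbb E\{\mathbb E(S_f\mid V)-S_{\Pi f}\}^2\to0,\qquad \sup_{\|f\|=1}\big|I_V(f)-\|\Pi f\|^2\big|\to0\tag{3}$$
*for $V=W$. The same holds for $V=Y$ if, in addition, $\mu\ll n^h$.*

A split with $\tau_-\ll\mu\ll\tau_+$ exists whenever $\mu/\tau_m$ tends to zero or infinity for each leading order $m>h$. As the hypergraph becomes denser, the orders blend one at a time, starting with the smallest. Between consecutive thresholds, the retained subspace does not change. Beyond $n^h$, the unweighted projection retains a vanishing fraction of the information. The convergence in (3) is uniform, so it applies to models with any number of parameters.

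The next result shows that the same subspace describes the whole local likelihood.

**Theorem 2 (Local asymptotic normality).** *Assume the conditions for (3). Let $f=f_n$ be directions with $\|f\|=O(1)$ and $\max_e|f(e)|\to0$. Let $\Lambda_V$ be the log-likelihood ratio of $V$ under the intensities $\lambda(1+f)$ against $\lambda$. Then, under $\lambda$,*
$$\Lambda_V=T^V_{\Pi f}-\tfrac12\|\Pi f\|^2+o_P(1).$$
*If $\|\Pi f\|\to\sigma$, then $T^V_{\Pi f}$ converges in distribution to $N(0,\sigma^2)$.*

By the Neyman–Pearson lemma and Le Cam's third lemma, the best level-$\alpha$ test based on $V$ has limiting power $\Phi\{\sigma-\Phi^{-1}(1-\alpha)\}$. When $\sigma>0$, the clique statistic attains this power.

### 3.2 Latent Positions and Higher-Order Effects

The shared latent space model of Nie et al. (2026) is
$$\operatorname{logit}p_e=\beta_m+\kappa_m\sum_{\{i,j\}\subseteq e}z_i^\top z_j,\qquad \kappa_m=\Big\{r\binom m2\Big\}^{-1/2},\qquad e\in\Omega_m,\tag{4}$$
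where $z_i\in\mathbb R^r$. Let $\mu_m=\sum_{e\in\Omega_m}p_e$ and $\mu=\max_{m\in\mathcal M}\mu_m$. Let $F$ and $J$ be the Fisher information matrices for all latent positions in $A$ and $Y$, respectively, with the intercepts held fixed.

**Corollary 1 (Latent positions).** *In model (4), suppose that $\max_i\|z_i\|_2$ is bounded and $\mu\ll n^h$. Suppose also that $\mu_m\asymp\mu$ for $m\in\mathcal L$ and $\mu_m\ll\mu$ otherwise. Let $m_2$ be the second smallest leading order, if there is one.*

*(i) If $|\mathcal L|=1$ or $\mu\ll\tau_{m_2}$, then $\{1-o(1)\}F\preceq J\preceq F$.*

*(ii) If $\mu\gg\tau_{m_2}$, then $J\preceq(1-c)F$ for a constant $c>0$ and all large $n$.*

*(iii) Let $\varrho$ be the ratio of the largest to the smallest of $\kappa_m/\binom{m-2}{h-2}$ over $m\in\mathcal L$. In all cases,*
$$J\succeq\Big\{\frac{4\varrho}{(1+\varrho)^2}-o(1)\Big\}F.$$

The loss in this model is therefore a cross-order effect. It arises when two orders that weight the pairwise affinities differently can no longer be told apart. For orders up to seven and $\mu\ll n^2$, even the unweighted graph asymptotically retains more than 58% of the information in every direction.

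The simulations of Nie et al. (2026) have $h=3$ and $\mu\asymp n$, far below $\tau_4=n^{8/3}$. At that scaling, their projected data lose a vanishing fraction of the Fisher information.

Effects that leave the expected projection unchanged behave differently.

**Corollary 2 (Equal margins).** *Let $\lambda$ and $\lambda'$ satisfy Assumption 1 with the same $K$, $\mu$ and $\mathcal L$. Suppose that they differ only on the blended orders of a split and give the same $\mathbb EW$. Then, for $n\ge n_0$, their weighted projections satisfy*
$$d_{\rm TV}(W,W')^2\le C\,\frac{\tau_-}{\mu}\sum_{|e|\in\mathcal L_-}\frac{(\lambda'_e-\lambda_e)^2}{\lambda_e}.$$

The full counts $X$ distinguish the two models consistently once the sum diverges. The projection is powerless as long as the sum is $o(\mu/\tau_-)$.

**Corollary 3 (Single hyperedges).** *Let Assumption 1 hold with $\nu\to0$, and let $m>h$ be a leading order. For $V\in\{W,Y\}$ and uniformly in $e\in\Omega_m$, the ratio $\operatorname{Var}\{\mathbb E(X_e\mid V)\}/\operatorname{Var}(X_e)$ tends to one if $\mu\ll\tau_m$ and to zero if $\mu\gg\tau_m$.*

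For $h=2$, the exponent of $\tau_m$ is the one found by Bresler et al. (2025). Corollaries 1 and 3 separate estimation from reconstruction. With one leading order $m>h$ and $\tau_m\ll\mu\ll n^h$, the hyperedges cannot be located, yet asymptotically all information about the latent positions survives.

## 4 Examples

We evaluate (3) in closed form for $h=2$, $\mathcal M=\mathcal L=\{2,3,4,5\}$ and $\lambda_e=\mu/\binom n{|e|}$. Write $\mathcal L_-=\{2,\ldots,k\}$.

**Example 1.** Let $f=\binom m2^{-1/2}b^\uparrow$ on $\Omega_m$, where the pair function $b$ has zero row sums. This is a pairwise effect with the normalization of (4). Since $\sum_{e\supseteq u,|e|=m}b^\uparrow(e)=\binom{n-4}{m-2}b(u)$, the least squares solution $a$ is a multiple of $b$. The retained fraction tends to
$$\frac14\left[\frac{\big\{\sum_{m=2}^k\binom m2^{1/2}\big\}^2}{\sum_{m=2}^k\binom m2}+5-k\right].$$

**Example 2.** Let $f=\mathbf 1\{|e|=2\}$, the direction of the order-two intercept. The solution $a$ is constant, and the retained fraction tends to $1/\sum_{m=2}^k\binom m2^2$.

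**Example 3.** Let $f$ be supported on order four, with $\sum_{e\supseteq u}f(e)=0$ for every pair $u$. Then $f\in\mathcal R$ for $k\le3$, and $f\perp\mathcal R$ for $k\ge4$.

**Table 1.** Limiting fraction of Fisher information retained by the graph projection.

| Range of $\mu$ | Blended orders | Example 1 | Example 2 | Example 3 |
|---|---|---|---|---|
| $\mu\ll n^{3/2}$ | 2 | 1 | 1 | 1 |
| $n^{3/2}\ll\mu\ll n^{8/5}$ | 2, 3 | 0.967 | 1/10 | 1 |
| $n^{8/5}\ll\mu\ll n^{5/3}$ | 2, 3, 4 | 0.921 | 1/46 | 0 |
| $n^{5/3}\ll\mu\ll n^{2}$ | 2, 3, 4, 5 | 0.870 | 1/146 | 0 |

## 5 Discussion

Under Assumption 1, projection starts to lose a nonvanishing fraction of the information in the leading orders only at the thresholds (1), or when the unweighted projection saturates. Above the thresholds, it loses the contrasts between blended orders and their interactions among more than $h$ nodes. Recording whole hyperedges matters most when these are the effects of interest.

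Our results do not identify the limit when $\mu\asymp\tau_m$, or for $Y$ when $\mu\asymp n^h$. They do not cover parameters specific to non-leading orders, growing orders or unbounded degree heterogeneity. We do not claim that the rate in Theorem 1(b) is optimal. Corollary 1 concerns Fisher information, and it remains to construct an estimator of all positions with the corresponding risk.

## Supplementary Material: Proofs

### A.1 Preliminaries

The constants $c,C>0$ may change between lines and do not depend on $n$ or $\mu$. Let $[u]$ be the unit vector at $u$, and let $\partial e=\sum_{u\subseteq e}[u]$, so that $W=\sum_eX_e\partial e$. For a node set $w$ and a function $g$, write
$$W_w=\sum_{e\supseteq w}X_e,\qquad\lambda(w)=\mathbb EW_w,\qquad |g|_m^2=\binom nm^{-1}\sum_{e\in\Omega_m}g(e)^2.$$
Let $D_eG$ be the change in $G=G(X)$ when $X_e$ increases by one. We use three standard facts about Poisson variables (Last and Penrose 2017, Chapters 4 and 18).

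*Mecke formula.* For bounded $G$, we have $\mathbb E(GS_f)=\sum_e\lambda_ef(e)\mathbb ED_eG$. For $G\ge0$ and a family $\mathcal F$ of $h$-sets,
$$\mathbb E\Big\{G(X)\prod_{u\in\mathcal F}W_u\Big\}=\sum_\pi\Big\{\prod_{\mathcal B\in\pi}\lambda(\cup\mathcal B)\Big\}\,\mathbb EG\Big(X+\sum_{\mathcal B\in\pi}\mathbf 1_{c_{\mathcal B}}\Big).\tag{A.1}$$
Here $\pi$ ranges over the partitions of $\mathcal F$. Each $c_{\mathcal B}$ is drawn independently from the candidates containing $\cup\mathcal B$, with probability proportional to intensity.

*Chaos expansion.* For bounded $G$, we have $\operatorname{Var}G=\sum_{j\ge1}v_j$, where
$$v_j=\frac1{j!}\sum_{e_1,\ldots,e_j}\lambda_{e_1}\cdots\lambda_{e_j}(\mathbb ED_{e_1}\cdots D_{e_j}G)^2.$$
Applying this to the differences of $G$ gives
$$\sum_e\lambda_e\operatorname{Var}(D_eG)=\sum_{j\ge2}jv_j,\qquad \sum_{e_1,\ldots,e_l}\lambda_{e_1}\cdots\lambda_{e_l}\,\mathbb E(D_{e_1}\cdots D_{e_l}G)^2=\sum_{j\ge l}\frac{j!\,v_j}{(j-l)!}.\tag{A.2}$$

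*Poincaré inequality.* For square-integrable $G$, we have $\operatorname{Var}G\le\sum_e\lambda_e\mathbb E(D_eG)^2$.

Convexity of $s\mapsto\binom sh$ gives, for $m>h$ and $h\le s\le m$,
$$\gamma_m\Big\{\binom sh-1\Big\}\le s-h,\qquad m-s\le\gamma_m\Big\{\binom mh-\binom sh\Big\}.\tag{A.3}$$
Assumption 1 implies $\lambda(w)\le C\mu n^{-|w|}$. A nonempty family $\mathcal B$ of $h$-sets spanning $s\le m$ nodes has at most $\binom sh$ members. Hence (A.3) yields
$$\lambda(\cup\mathcal B)\le C\,(\mu/\tau_m)\,n^{-\gamma_m|\mathcal B|}.\tag{A.4}$$

### A.2 Additive Functions and Trades

Extend $\partial$ and all functions of candidates linearly to formal combinations of candidates. A *trade* is an integer combination $\psi$ with $\partial\psi=0$. Its *size* is the sum of its absolute coefficients. Every trade satisfies $a^\uparrow(\psi)=0$ for all $a:\Omega_h\to\mathbb R$.

**Lemma 1.** *The following hold for large $n$.*

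*(i) For $m\in\mathcal M$ and $a:\Omega_h\to\mathbb R$, we have $c|a|_h\le|a^\uparrow|_m\le C|a|_h$.*

*(ii) If $\mathcal L_-\neq\emptyset$, there is a random trade $\psi$ with orders in $\mathcal L_-$, size at most a constant $L$, and law invariant under node permutations, such that every $g$ satisfies*
$$\min_a\sum_{m\in\mathcal L_-}|g-a^\uparrow|_m^2\le C\,\mathbb E\,g(\psi)^2 .$$

*Proof.* For disjoint $u\in\Omega_h$ and $\omega\in\Omega_m$, consider
$$\phi_{u,\omega}=\sum_{e\subseteq u\cup\omega,\ |e|=m}\xi_{|e\cap u|}\,e .$$
If $u'\subseteq u\cup\omega$ is an $h$-set with $|u'\cap u|=i$, its coefficient in $\partial\phi_{u,\omega}$ is $\sum_{j=i}^h\xi_j\binom{h-i}{j-i}\binom{m-h+i}{j}$. This system is triangular with positive diagonal. So there are rational numbers $\xi_j$, independent of $n$, with $\partial\phi_{u,\omega}=[u]$. Then $a(u)=a^\uparrow(\phi_{u,\omega})$. Squaring and averaging over $(u,\omega)$ proves the lower bound in (i). The upper bound follows from the Cauchy–Schwarz inequality.

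For (ii), fix $m_0\in\mathcal L_-$. For $|e|\in\mathcal L_-$ and $\omega\in\Omega_{m_0}$ disjoint from $e$, put $\psi_{e,\omega}=e-\sum_{u\subseteq e}\phi_{u,\omega}$. A fixed integer multiple of $\psi_{e,\omega}$ is a trade of bounded size. Let $\psi$ be this multiple, with first the order of $e$ and then $(e,\omega)$ chosen uniformly.

Neither side of the claimed inequality changes when a function $a^\uparrow$ is subtracted from $g$. We may therefore assume that the minimum is attained at zero. Let $a(u)$ be the average of $g(\phi_{u,\omega})$ over $\omega$ disjoint from $u$. Requiring $\omega$ to avoid a given $e\supseteq u$ removes an event of probability $O(1/n)$. This changes the average by at most $Cn^{-1/2}$ times the root mean square of $g(\phi_{u,\omega})$. By Jensen's inequality,
$$\sum_{m\in\mathcal L_-}|g|_m^2\le\sum_{m\in\mathcal L_-}|g-a^\uparrow|_m^2\le C\,\mathbb Eg(\psi)^2+Cn^{-1}|g|_{m_0}^2 .$$
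For large $n$, the last term is absorbed on the left. ∎

### A.3 Proof of Theorem 1(a)

**Lemma 2.** *Let $m\in\mathcal M$ with $m>h$, and suppose that $x=\mu/\tau_m\le1$. For every $a:\Omega_m\to\mathbb R$,*
$$\operatorname{Var}\sum_{w\in\Omega_m}a(w)(Y_w-W_w)\le Cx\mu|a|_m^2 .$$
*The same bound holds for $m=h$ with $x=\mu/n^h$.*

*Proof.* For $m=h$, we have $D_e(Y_u-W_u)=-Y_u\mathbf 1\{u\subseteq e\}$. The Poincaré inequality bounds the variance by $C\sum_ua(u)^2\lambda(u)^2$, as required.

Let $m>h$, $\gamma=\gamma_m$ and $d=\binom mh$. The difference $D_e(Y_w-W_w)$ vanishes unless $|e\cap w|\ge h$, and we consider only such pairs. If $w\not\subseteq e$, let $\mathcal F_{e,w}$ consist of the $h$-subsets of $w$ that are not contained in $e$. If $w\subseteq e$, let it consist of all $h$-subsets of $w$. In both cases $\mathcal F_{e,w}$ is nonempty, and
$$|D_e(Y_w-W_w)|\le\chi_{e,w}:=\prod_{u\in\mathcal F_{e,w}}Y_u .$$
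Put $N_e=\sum_w\chi_{e,w}$. The Poincaré and Cauchy–Schwarz inequalities bound the variance by
$$\sum_wa(w)^2\sum_e\lambda_e\,\mathbb E\Big(N_e\prod_{u\in\mathcal F_{e,w}}W_u\Big).\tag{A.5}$$

We claim that $\mathbb EN_e\le C$ even after any $d$ or fewer hyperedges are inserted. Let $U$ be the union of $e$ and the inserted hyperedges. A set $w'$ counted by $N_e$ has $s=|w'\cap U|\ge h$. Its $d-\binom sh$ subsets of size $h$ that are not contained in $U$ must be covered by original hyperedges. By (A.1), (A.4) and (A.3), this has probability at most $Cn^{-\gamma\{d-\binom sh\}}\le Cn^{s-m}$. There are $O(n^{m-s})$ such sets $w'$, which proves the claim. By (A.1), the factor $N_e$ in (A.5) can therefore be replaced by a constant.

Now group the candidates $e$ by their intersection with $w$, and let $s$ be its size. By (A.4), each group has total intensity at most $Cxn^{-\gamma\binom sh}$. By (A.1) and (A.4), the expected product is at most $Cxn^{-\gamma\{d-\binom sh\}}$. The inner sum in (A.5) is thus at most $Cx^2n^{-\gamma d}=Cx\mu n^{-m}$. ∎

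Let $f\in\mathcal R$. By construction, $f=\sum_ma_m^\uparrow$ on all leading orders. Lemma 1(i) and induction give $\mu|a_m|_m^2\le C\|f\|^2$. Hence
$$\sum_m\sum_{w\in\Omega_m}a_m(w)(W_w-\mathbb EW_w)$$
equals $S_f$ plus a centered contribution from the non-leading orders, whose variance is at most $C\nu\|f\|^2$. Use Lemma 2 to replace $W_w$ by $Y_w$ for each $m\in\mathcal L_+$. For $T_f^Y$, do the same for $m=h$. This proves part (a). ∎

### A.4 An Entropy Identity

Suppose that $k=\max\mathcal L_->h$, and put $\gamma=\gamma_k$ and $d=\binom kh$. Sections A.4 and A.5 concern a homogeneous *reference model*. It has only the orders in $\mathcal L_-$, with intensities
$$\lambda_e^0=x\tau_k\Big/\binom n{|e|},\qquad x\ge1 .$$
Its weighted projection is $W^0$. Each coordinate of $W^0$ has the same mean $q\ge xn^{-\gamma}$.

For each $u$, independently draw a candidate $c_u\supseteq u$ with probability proportional to $\lambda^0$. Define
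$$B_e=\sum_{u\subseteq e}\partial c_u-\partial e .$$
This vector has nonnegative integer entries. Adding it amounts to inserting one hyperedge through each $h$-subset of $e$ and then deleting the projection of $e$.

**Lemma 3.** *For every $\delta>0$ there is a constant $x$, independent of $n$, such that $d_{\rm TV}(W^0+B_e,W^0)\le\delta$ whenever $|e|\in\mathcal L_-$. Here $B_e$ is independent of $W^0$.*

*Proof.* Constants in this proof do not depend on $x$. For $0<t\le1$, let $W(t)$ be the projection under the intensities $t\lambda^0$, and let $P_t$ be its probability mass function. Then
$$\frac{d}{dt}P_t(y)=\sum_e\lambda_e^0\{P_t(y-\partial e)-P_t(y)\}.$$
The Shannon entropies therefore satisfy
$$\frac d{dt}H\{W(t)\}=\sum_e\lambda^0_e\,\mathbb E\log\frac{P_t\{W(t)\}}{P_t\{W(t)+\partial e\}},\qquad \frac d{dt}H\{W_u(t)\}=q\,\mathbb E\log\frac{W_u(t)+1}{tq}.$$
To justify termwise differentiation, fix $n$ and restrict $t$ to a compact subset of $(0,1]$. Then $|\log P_t(y)|=O(1+\|y\|_1^2)$ on the support, and $\|W(t)\|_1$ has all exponential moments. Both entropies tend to zero as $t\to0$.

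Define the constant $\rho_e(t)$ and the probability distribution $Q_{e,t}$ by
$$\rho_e(t)=\mathbb E\prod_{u\subseteq e}\frac{W_u(t)}{tq},\qquad Q_{e,t}(y)=\frac{P_t(y)}{\rho_e(t)}\prod_{u\subseteq e}\frac{y_u}{tq}.$$
Since $q=\sum_{e\supseteq u}\lambda^0_e$, subtracting the derivatives gives the identity
$$\frac d{dt}\Big[\sum_uH\{W_u(t)\}-H\{W(t)\}\Big]=\sum_e\lambda_e^0\Big[\log\rho_e(t)-\mathrm{KL}\{W(t)+\partial e\,\|\,Q_{e,t}\}\Big].$$
The bracket on the left is nonnegative by subadditivity of entropy. Integrating gives
$$\int_0^1\sum_e\lambda_e^0\,\mathrm{KL}\{W(t)+\partial e\,\|\,Q_{e,t}\}\,dt\le\int_0^1\sum_e\lambda_e^0\log\rho_e(t)\,dt.\tag{A.6}$$

Expand $\rho_e(t)$ by (A.1). A singleton block contributes the factor one. By (A.4) with $m=k$, any other block $\mathcal B$ contributes at most $C(tx)^{1-|\mathcal B|}$. Hence
$$1\le\rho_e(t)\le1+C\sum_{j=1}^d(tx)^{-j}.$$
By dominated convergence, $\int_0^1\log\rho_e(t)\,dt\to0$ as $x\to\infty$, uniformly in $n$ and $e$.

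The divergence in (A.6) depends on $e$ only through its order, and all orders have the same total intensity. For large $x$, there is thus a $t\in[1/2,1]$ at which all these divergences, and all the numbers $\rho_e(t)-1$, are as small as we wish.

By (A.1), $Q_{e,t}$ is a mixture that gives weight $1/\rho_e(t)$ to the law of $W(t)+\sum_{u\subseteq e}\partial c_u$. For large $x$, Pinsker's inequality therefore gives
$$d_{\rm TV}\Big(W(t)+\partial e,\ W(t)+\sum_{u\subseteq e}\partial c_u\Big)\le\delta .$$
Subtract $\partial e$ from both vectors and add an independent copy of $W(1-t)$. ∎

### A.5 A Rigidity Inequality

The next lemma says that a function of the projection can be nearly linear in the hyperedges only if its coefficients are nearly additive.

**Lemma 4.** *There is a constant $x$ with the following property. Let $G$ be a bounded function on nonnegative integer vectors, and put $g(e)=\mathbb ED_eG(W^0)$. Let $v_j^0$ be the terms in the chaos expansion of $G(W^0)$. Then, for large $n$,*
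$$\min_a\sum_{m\in\mathcal L_-}|g-a^\uparrow|_m^2\le\frac C{\tau_k}\sum_{j\ge2}j^dv_j^0 .$$

*Proof.* Take $L$ from Lemma 1, and take $x$ from Lemma 3 with $\delta=1/(8L^2)$. Define
$$\zeta_e(y)=G\Big(y+\sum_{u\subseteq e}\partial c_u\Big)-G(y)-\sum_{u\subseteq e}g(c_u),\qquad \sigma(e)^2=\mathbb E\zeta_e(W^0)^2+\operatorname{Var}D_eG(W^0),$$
where the $c_u$ are independent of $W^0$.

*Step 1: the average of $\sigma^2$.* Expanding the product of the operators $1+D_{c_u}$ gives
$$\zeta_e(y)=\sum_{u\subseteq e}\{D_{c_u}G(y)-g(c_u)\}+\sum_{|\mathcal F|\ge2}\Big(\prod_{u\in\mathcal F}D_{c_u}\Big)G(y),$$
where $\mathcal F$ ranges over families of $h$-subsets of $e$.

Choose $e$ uniformly from $\Omega_m$ and label its nodes at random. Fix, in terms of these labels, a family $\mathcal F$ with $l\ge1$ members spanning $s$ nodes. For $(c_u)_{u\in\mathcal F}$ to equal a given tuple $(e_1,\ldots,e_l)$, all $s$ nodes must lie in $e_1\cup\cdots\cup e_l$. The tuple therefore has probability at most
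$$Cn^{-s}q^{-l}\lambda^0_{e_1}\cdots\lambda^0_{e_l}.$$
By (A.3), $n^sq^l\ge n^{s-\gamma l}\ge n^{h-\gamma}=\tau_k$. Applying (A.2) to each term of the expansion, and to $\operatorname{Var}D_eG(W^0)$, gives
$$\sum_{m\in\mathcal L_-}|\sigma|_m^2\le\frac C{\tau_k}\sum_{j\ge2}j^dv_j^0.\tag{A.7}$$

*Step 2: one trade.* Fix a trade $\psi$ of size at most $L$ with orders in $\mathcal L_-$. List its positive and negative entries, with multiplicity, as $\mathcal T^+$ and $\mathcal T^-$. Both lists partition the same multiset of $h$-sets. Attach an independent draw $c_u$ to each copy of $u$ in this multiset, and use the same draws for both lists.

Within each list, the vectors $B_e$ are independent. The two lists have the same sum of the vectors $B_e$ and the same sum of the values $g(c_u)$.

Enumerate one list as $e_1,e_2,\ldots$ Put $y_0=W^0$ and $y_i=y_{i-1}+B_{e_i}$. Since $y_i+\partial e_i=y_{i-1}+\sum_{u\subseteq e_i}\partial c_u$, we have
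$$\Delta_i:=G(y_i)-G(y_{i-1})-\sum_{u\subseteq e_i}g(c_u)+g(e_i)=\zeta_{e_i}(y_{i-1})-\{D_{e_i}G(y_i)-g(e_i)\}.$$
The two lists have the same starting point and the same endpoint. Telescoping the first expression shows that, for every outcome,
$$\sum_{\mathcal T^+}\Delta_i-\sum_{\mathcal T^-}\Delta_i=g(\psi).\tag{A.8}$$

By Lemma 3 and the triangle inequality, each $y_i$ is within total variation distance $L\delta$ of $W^0$. Moreover, $y_{i-1}$ is independent of the draws attached to $e_i$. Markov's inequality, applied to the squares of the two terms in the second expression for $\Delta_i$, gives
$$\Pr\{|\Delta_i|>2\sqrt{8L}\,\sigma(e_i)\}\le\frac2{8L}+2L\delta=\frac1{2L}.$$
With probability at least $1/2$, none of these events occurs in either list. The right side of (A.8) is deterministic, so
$$g(\psi)^2\le C\sum_{e\in\mathcal T^+\cup\mathcal T^-}\sigma(e)^2 .$$

*Step 3: averaging.* Apply this bound to the random trade of Lemma 1(ii). Permutation invariance gives $\mathbb Eg(\psi)^2\le C\sum_{m\in\mathcal L_-}|\sigma|_m^2$. Lemma 1(ii) and (A.7) complete the proof. ∎

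### A.6 Completion of the Proof of Theorem 1

*Part (b).* If $\mathcal L_-\subseteq\{h\}$, every direction lies in $\mathcal R$ and there is nothing to prove. Otherwise, take $x$ from Lemma 4 and put $t=Kx\tau_-/\mu$. Since $I_W(f)\le\|f\|^2$, we may assume that $t\le1/2$.

We have $\lambda^0\le t\lambda$. Hence $W$ has the law of $W^0+W^1$, where $W^1$ is the projection of an independent hypergraph with intensities $\lambda-\lambda^0$.

Let $G$ be bounded, and put $G^0(y)=\mathbb EG(y+W^1)$. The expected iterated differences of $G^0(W^0)$ equal those of $G(W)$. Both therefore give the same function $g(e)=\mathbb ED_eG(W)$ on the blended orders, and their chaos terms satisfy $v_j^0\le t^jv_j$. Lemma 4, applied to $G^0$, gives
$$\|g-\Pi g\|^2\le K\mu\min_a\sum_{m\in\mathcal L_-}|g-a^\uparrow|_m^2\le\frac{C\mu}{\tau_-}\sum_{j\ge2}j^dt^jv_j\le\frac{C\tau_-}{\mu}\,\mathbb EG(W)^2 .$$
For $f\perp\mathcal R$, the Mecke formula gives $\mathbb E\{G(W)S_f\}=\langle f,g-\Pi g\rangle$. Bounded functions are dense in $L^2$, so
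$$I_W(f)=\sup_G\frac{[\mathbb E\{G(W)S_f\}]^2}{\mathbb EG(W)^2}\le\frac{C\tau_-}\mu\|f\|^2 .$$
Finally, $I_Y\le I_W$ because $Y$ is a function of $W$.

*Part (c).* Use the same decomposition with $\lambda^0_e=xn^h/\binom n{|e|}$ on all leading orders. Put $t=Kxn^h/\mu$, and again assume that $t\le1/2$. Each $W^0_u$ has mean at least $x$. Choose the constant $x$ so that, for every $e$, all coordinates $W_u^0$ with $u\subseteq e$ are positive with probability at least $1/2$.

If $G$ is a bounded function of $Y$, then $G^0(y)$ depends only on the support of $y$. Hence $D_eG^0(W^0)=0$ with probability at least $1/2$, which implies $g(e)^2\le2\operatorname{Var}D_eG^0(W^0)$. By (A.2),
$$\|g\|^2\le\frac Ct\sum_e\lambda_e^0g(e)^2\le\frac Ct\sum_{j\ge2}jt^jv_j\le Ct\,\mathbb EG^2 .$$
The conclusion follows as in part (b).

*Statement (3).* Write
$$\mathbb E(S_f\mid V)-S_{\Pi f}=\{\mathbb E(S_{\Pi f}\mid V)-S_{\Pi f}\}+\mathbb E(S_{f-\Pi f}\mid V).$$
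Conditional expectation is the best predictor in $L^2$, so part (a) bounds the first term. Part (b) bounds the second. ∎

### A.7 Proof of Theorem 2

For $\theta\in[0,1]$, put $\lambda^\theta=\lambda(1+\theta f)$ and $f_\theta=f/(1+\theta f)$. We mark quantities computed under $\lambda^\theta$ with the index $\theta$. For large $n$, these intensities satisfy Assumption 1 with $2K$, and
$$\Lambda_V=\int_0^1\mathbb E_\theta(S^\theta_{f_\theta}\mid V)\,d\theta .$$
For $g\in\mathcal R$, we have $\langle f_\theta,g\rangle_\theta=\langle\Pi f,g\rangle=\langle\Pi f/(1+\theta f),g\rangle_\theta$. Thus $\Pi^\theta f_\theta=\Pi^\theta\{\Pi f/(1+\theta f)\}$, which is within $o(1)$ of $\Pi f$ in norm. By (3),
$$\mathbb E_\theta(S^\theta_{f_\theta}\mid V)=S^\theta_{\Pi f}+R_\theta=S_{\Pi f}-\theta\|\Pi f\|^2+R_\theta,\qquad\sup_\theta\mathbb E_\theta R_\theta^2\to0 .$$

The full-data likelihood ratio of $\lambda$ to $\lambda^\theta$ has second moment at most $\exp(2\|f\|^2)$ under $\lambda^\theta$. The Cauchy–Schwarz inequality then gives $\sup_\theta\mathbb E_0|R_\theta|\to0$. Integrating over $\theta$ and applying Theorem 1(a) proves the expansion.

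Let $S$ be a subsequential limit in distribution of the tight sequence $S_{\Pi f}$. Apply the expansion to $sf$ for any fixed real $s$. The likelihood ratios of $V$ have mean one and second moment at most $\exp(s^2\|f\|^2)$, so they are uniformly integrable. Hence $\mathbb E\exp(sS-s^2\sigma^2/2)=1$ for all $s$, and $S\sim N(0,\sigma^2)$. ∎

### A.8 Proofs of the Corollaries

*Corollary 1.* Bounded positions and $\mu\ll n^h$ imply $\max_ep_e\to0$. They also imply Assumption 1 with $\nu\to0$. For a perturbation $(\dot z_i)$, put
$$b(u)=\sum_{\{i,j\}\subseteq u}(\dot z_i^\top z_j+z_i^\top\dot z_j),\qquad w_m=\kappa_m\Big/\binom{m-2}{h-2}.$$
On $\Omega_m$, the derivative of $\log\lambda_e$ is $\{1+o(1)\}w_mb^\uparrow(e)$, uniformly in $e$. By Lemma 1(i), order $m$ contributes information comparable to $\mu_mw_m^2|b|_h^2$. The non-leading orders are therefore negligible.

Let $f=w_mb^\uparrow$ on each leading order $m$. Conditional expectation is a contraction, so the quadratic forms of $F$ and $J$ equal $\|f\|^2$ and $I_Y(f)$ up to $o(\|f\|^2)$. This error is uniform in the perturbation.

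For (i), let $\mathcal L_-$ consist of the smallest leading order. Then $f\in\mathcal R$, and Theorem 1(a) applies.

For (ii), let $\mathcal L_-=\{m_1,m_2\}$ consist of the two smallest leading orders. The ratio $w_{m_1}/w_{m_2}$ is a constant greater than one. Lemma 1(i) gives
$$\|f-\Pi f\|^2\ge c\mu\min_a\{|w_{m_1}b-a|_h^2+|w_{m_2}b-a|_h^2\}\ge c\|f\|^2 .$$
By Theorem 1(b), $I_Y(f)^{1/2}\le\|\Pi f\|+o(\|f\|)$, and the claim follows.

For (iii), take $\mathcal L_+=\emptyset$ and $f_0=b^\uparrow\in\mathcal R$. Correlating $S_f$ with $T^Y_{f_0}$ and using Theorem 1(a) gives
$$I_Y(f)\ge\frac{\langle f,f_0\rangle^2}{\|f_0\|^2}-o(\|f\|^2)=\Big\{\frac{(\mathbb Ew)^2}{\mathbb Ew^2}-o(1)\Big\}\|f\|^2 .$$
Here $w=w_{|e|}$, with $e$ drawn proportionally to $\lambda_ef_0(e)^2$. If $w$ lies in $[w_-,w_+]$, then
$$\mathbb Ew^2\le(w_-+w_+)\mathbb Ew-w_-w_+\le\frac{(w_-+w_+)^2}{4w_-w_+}(\mathbb Ew)^2 .$$
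This is the Kantorovich bound, and it proves (iii). ∎

*Corollary 2.* Along $\lambda^\theta=\lambda+\theta(\lambda'-\lambda)$, the direction is $f_\theta=(\lambda'-\lambda)/\lambda^\theta$ on the blended orders and zero elsewhere. Equality of the margins gives
$$\langle f_\theta,a^\uparrow\rangle_\theta=\sum_ua(u)\sum_{e\supseteq u}(\lambda'_e-\lambda_e)=0,$$
so $f_\theta\perp\mathcal R$ under $\lambda^\theta$. For any event determined by $W$, the derivative of its probability is at most $I_W^\theta(f_\theta)^{1/2}$ in absolute value. Apply Theorem 1(b), use $\lambda^\theta\ge\lambda/K^2$ on the leading orders, and integrate over $\theta\in[0,1]$. ∎

*Corollary 3.* Let $f$ be the indicator of $e$, so that the ratio equals $I_V(f)/\|f\|^2$. If $\mu\ll\tau_m$, let the resolved orders be the leading orders that are at least $m$. Then $f\in\mathcal R$, and Theorem 1(a) applies.

If $\mu\gg\tau_m$, let the blended orders be the leading orders that are at most $m$. For $g\in\mathcal R$ with summand $a$, Lemma 1(i) gives
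$$\langle f,g\rangle^2\le C\lambda_e^2n^h|a|_h^2\le C\lambda_e^2(n^h/\mu)\|g\|^2.$$
Hence $\|\Pi f\|^2\le Cn^{h-m}\|f\|^2$, and Theorem 1(b) completes the proof. ∎
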